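# Exponential Stabilization of a Heat Rod and a Piezoelectric Beam of Rough Thickness with One Controller or None

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat rod joined to a uniform magnetizable piezoelectric beam is known to be exponentially stabilized by two boundary controllers. We show how far this number drops when the thickness of the beam varies. For all material constants, we construct a thickness for which one strictly passive controller suffices, whether mechanical or electrical, static or dynamic. This thickness is arbitrarily close to a constant in any given Hölder norm of order below $1/2$. A profile of the same kind, multiplied by an unbounded flare $x^{-1/2}$ at the joint, needs no controller. The profiles depend on the ratio of the two wave speeds. Both exponents are sharp. If the ratio is irrational and the thickness is positive with modulus of continuity $o(\sqrt h)$, one controller never suffices. For every ratio, no square-integrable thickness gives exponential stability without control.

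## I. Introduction

Piezoelectric beams turn stress into charge and voltage into strain. When magnetic effects are retained, such a beam carries two families of waves with different speeds, and this obstructs control. Morris and Özer [2] showed that a uniform beam driven by voltage alone is not exponentially stabilizable if the ratio of the speeds is irrational. Frequencies of the two families then come arbitrarily close, and one input cannot separate them. Polynomial decay survives for certain ratios [3], and a second controller restores exponential decay [4]. Similar arithmetic conditions govern serial connections with elastic beams [5].

A heat equation attached at one end, the usual linear model of a viscous fluid, adds only weak damping. For a uniform string the decay is polynomial [6], [7], and polynomial estimates are also known for degenerate or rough conductivities [8], [9]. Özer, Khalilullah and Rasaq [1] attached a heat rod to the magnetizable beam. They proved exponential stability with two boundary controllers and regarded both as necessary. Issa, Soufyane and Vera Villagran [10] obtained polynomial decay for a variant with interior fractional damping.

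The beam is uniform in all of these works. Here its shape is used to replace controllers.

### A. The System of PDEs

Let $\rho,\mu,\alpha_1,\beta,\gamma,\kappa,l_1,l_2>0$, and set
$$M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad \alpha=\alpha_1+\gamma^2\beta .$$
In the Lagrangian of [2], the thickness multiplies every term of the stretching and electromagnetic energies. We let this factor depend on $x$. A *profile* is a function $S>0$ with $S,1/S\in L^1(0,l_2)$. The heat distribution $z$, displacement $v$ and charge $p$ satisfy
$$\begin{cases}z_t=\kappa z_{xx},& -l_1<x<0,\\ SM[v,p]^{\rm T}_{tt}=\big(SA[v,p]^{\rm T}_x\big)_x,&0<x<l_2,\\ z(-l_1,t)=p(0,t)=0,\quad z(0,t)=v_t(0,t),\\ \kappa z_x(0,t)=\big(S(\alpha v_x-\gamma\beta p_x)\big)(0,t),\\ \big(SA[v,p]_x^{\rm T}\big)(l_2,t)=[g_1,g_2]^{\rm T}(t).\end{cases}\tag{1}$$
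The system of [1] is the case $S\equiv1$. The energy is
$$E=\tfrac12\int_{-l_1}^0|z|^2dx+\tfrac12\int_0^{l_2}S\big(\rho|v_t|^2+\mu|p_t|^2+\alpha_1|v_x|^2+\beta|\gamma v_x-p_x|^2\big)dx .$$
Rescaling the beam replaces $(M,A)$ by $(l_2M,A/l_2)$, so we take $l_2=1$.

### B. First-order Formulation

Choose real vectors with $A\phi_j=c_j^2M\phi_j$ and $\phi_i^{\rm T}M\phi_j=\delta_{ij}$. Since $\gamma\beta\ne0$, no entry $\phi_{j,i}$ vanishes, and we may assume $0<c_1<c_2$. Put $r=c_2/c_1$ and $m_j=\rho\phi_{j,1}$.

For pairs $Y=(w,f)$, define
$$\|Y\|^2=\int_0^1\big(S|w|^2+S^{-1}|f|^2\big)dx,\qquad DY=(f'/S,\ Sw').$$
Write $[v,p]_t^{\rm T}=\sum w^j\phi_j$ and $SA[v,p]^{\rm T}_x=\sum c_jf^jM\phi_j$. Then $2E=\|z\|^2+\|Y^1\|^2+\|Y^2\|^2$, and the beam equations become
$$\begin{gathered}Y^j_t=c_jDY^j,\qquad w^j(0)=m_jz(0),\\ \kappa z_x(0)=\sum_j c_jm_jf^j(0),\qquad \sum_j c_jf^j(1)M\phi_j=[g_1,g_2]^{\rm T}.\end{gathered}\tag{2}$$
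Integration by parts gives
$$\langle DY,\tilde Y\rangle+\langle Y,D\tilde Y\rangle=\big[f\bar{\tilde w}+w\bar{\tilde f}\,\big]_0^1 .\tag{3}$$

For real $\lambda$, let $\Phi_\lambda$ and $\Theta_\lambda$ solve $DY=i\lambda Y$ with $Y(0)=(0,1)$ and $Y(0)=(1,0)$, respectively. Their Wronskian has modulus one. Under the conditions $w(0)=f(1)=0$, the operator $D$ has simple eigenvalues $\pm i\lambda_k$, with $0<\lambda_1<\lambda_2<\cdots$. Weyl's law $\lambda_k/k\to\pi$ holds for every profile [11]. Set
$$\nu_k=\|\Phi_{\lambda_k}\|^{-2},\qquad Y_k=\sqrt{\nu_k}\,\Phi_{\lambda_k}.$$
The $Y_k$ are orthonormal.

The solutions $\Phi_\lambda$ and $i\Theta_\lambda$ have $f$ real and $w$ imaginary. We represent such a solution by $\zeta=f/\sqrt S+\sqrt S\,w$, so that $\|Y\|=\|\zeta\|_{L^2}$. Where $S$ is smooth, $Z=e^{-i\lambda x}\zeta$ satisfies
$$Z'=-Ve^{-2i\lambda x}\bar Z,\qquad V=S'/(2S).\tag{4}$$
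If $S$ is continuous and positive at $1$, let $\vartheta(\lambda)$ be the continuous argument of $\zeta(1)$ for $\Phi_\lambda$, with $\vartheta(0)=0$. Differentiating $D\Phi_\lambda=i\lambda\Phi_\lambda$ in $\lambda$ and using (3) gives
$$\vartheta'(\lambda)=\int_0^1\frac{|\zeta(x)|^2}{|\zeta(1)|^2}\,dx,\qquad\text{and hence}\qquad \vartheta(\lambda_k)=(k-\tfrac12)\pi.\tag{5}$$

### C. Static and Dynamic Feedback Design

The *open loop* is $g_1=g_2=0$. A *single controller* acts at one port $i\in\{1,2\}$. It measures $y=\sum_j\phi_{j,i}w^j(1)$, which is $v_t(1)$ or $p_t(1)$, and applies
$$g_i=-\vec c^{\,\rm T}\vec q-dy,\qquad \vec q_t=\mathbf A\vec q+\vec by,\qquad g_{3-i}=0,$$
with a finite-dimensional state $\vec q$. It is *strictly passive* if, for some matrix $P>0$ and some $\delta_0>0$,
$$\operatorname{Re}\big[\vec q^{\,*}P(\mathbf A\vec q+\vec by)+g_i\bar y\big]\le-\delta_0(|\vec q|^2+|y|^2)\quad\text{for all }\vec q,y.$$
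This covers the static law $g_i=-dy$ with $d>0$. By the Kalman–Yakubovich–Popov lemma, it also covers the dynamic law of [1] with $\Gamma>0$.

Let $\mathcal A$ be the operator of the resulting system, acting on $X=(z,Y^1,Y^2,\vec q)$ with $\|X\|^2=2E+\vec q^{\,*}P\vec q$. Its domain is given by $z\in H^2$, $\|DY^j\|<\infty$ and the boundary conditions.

**Lemma 1.** *In open loop, or with a strictly passive controller, $\mathcal A$ generates a contraction semigroup and has compact resolvent.*

*Proof.* By (2) and (3),
$$\operatorname{Re}\langle\mathcal AX,X\rangle\le-\kappa\|z'\|^2-\delta_0(|\vec q|^2+|y|^2),\tag{6}$$
where the last term is absent in open loop. Solving the differential equations reduces $(1-\mathcal A)X=F$ to a square linear system for $\vec q$ and six constants. This system is injective by (6), so the Lumer–Phillips theorem applies. Compactness follows from the Arzelà–Ascoli theorem. ∎

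By the Gearhart–Prüss theorem [12], exponential stability is therefore equivalent to
$$\inf\{\|(i\omega-\mathcal A)X\|:\ \omega\in\mathbb R,\ X\in{\rm Dom}(\mathcal A),\ \|X\|=1\}>0.\tag{7}$$

### D. Our Contribution

For all material constants, Theorem 7 reduces the two controllers of [1] to one by an arbitrarily small continuous change of thickness. It reduces them to none if an $x^{-1/2}$ flare is also allowed. Theorems 10 and 11 give the lower bounds. In particular, **for irrational $r$, the supremum of the Hölder exponents of positive profiles that one controller can exponentially stabilize is exactly $1/2$.** Hölder coefficients are known to be capable of destroying the observability of a string [13]. Here they create it.

The main step is to construct a profile with
$$\inf_{k,n\ge1}|\lambda_k-r\lambda_n|>0,\tag{8}$$
which separates the two families of frequencies. We move each frequency by its own resonant ripple, an idea familiar from embedded eigenvalues [14]. The derivatives of the ripples do not decay, so their interactions must be controlled at all frequencies at once.

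For this we use a multiscale version of the random signs of Salem and Zygmund [15], together with the second-order expansion of rough path theory [16], [17]. The lower bound uses a Szegő-type inequality in the spirit of [18]. The versions needed are proved below.

## II. Construction of the Thickness Profiles

Fix $\tau\in\{0,\frac12\}$ and $0<\varepsilon<\frac1{20}$, and put $\lambda_k^0=(k-\frac12+\frac\tau4)\pi$. The constants in Lemmas 2–4 do not depend on $\varepsilon$ or $r$.

**Lemma 2.** *There are real numbers $a_k$ with $|a_k|\le11$ such that*
$$|\lambda_k^0-\varepsilon a_k-r(\lambda_n^0-\varepsilon a_n)|\ge\varepsilon\qquad(n<k),\tag{9}$$
*and, for every finite interval $J\subset\mathbb N$, all $t\in\mathbb R$, $h\in\mathbb N$ and $\eta>0$,*
$$\Big|\sum_{k\in J}a_ke^{ikt}\Big|\le C_\eta|J|^{\frac12+\eta},\tag{10}$$
$$\Big|\sum_{k\in J}(a_k^2-36)\Big|\le170,\qquad\Big|\sum_{k,\,k+h\in J}a_ka_{k+h}\Big|\le C_\eta h|J|^{\frac12+\eta}.\tag{11}$$

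*Proof.* *Moduli.* We choose $|a_k|\in\{1,3,5,7,9,11\}$ inductively so that (9) holds for all signs. At most two of the points $r(\lambda_n^0\pm\varepsilon|a_n|)$, $n<k$, lie within $12\varepsilon$ of $\lambda_k^0$. Each excludes at most one modulus. Hence a modulus below $6$ and one above $6$ both remain available. Take the former exactly when $\sum_{n<k}(a_n^2-36)\ge0$. These partial sums then stay in $[-85,85]$.

*Signs.* Put $a_0=0$. Let $N_J(a)$ be the supremum over $t$ and $h$ of
$$\Big|\sum_{k\in J}a_ke^{ikt}\Big|\qquad\text{and}\qquad h^{-1}\Big|\sum_{k,\,k+h\in J}a_ka_{k+h}\Big|.$$
If $J$ is cut into $b$ intervals, the pairs that straddle a cut contribute at most $121b$ to the second quantity.

Let $L_j=2^{j(j+1)/2}$. A *$j$-block* is an interval $[mL_j,(m+1)L_j)$ with $m\ge0$ an integer. For $j\ge1$ it consists of $2^j$ blocks of level $j-1$. On a $j$-block, let $G_j$ be the group of the $2L_j$ signed Walsh functions $\chi(k)=\pm\prod_{i\in H}(-1)^{k_i}$. Here $k_i$ are the binary digits of $k$, and $H\subset\{i:2^i<L_j\}$.

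Elements of $G_j$ restrict to elements of $G_{j-1}$ on each sub-block. A uniformly random $\chi\in G_j$ satisfies $\mathbb E\chi(k)=\mathbb E\chi(k)\chi(k')=0$ for $k\ne k'$.

Let $K_0=11$ and $K_j=C_0j2^{j/2}K_{j-1}+121\cdot2^j$. Call a choice of signs on a $j$-block $J$ *good* if it is good on all sub-blocks and $N_J(\chi a)\le K_j$ for every $\chi\in G_j$. Multiplication by $G_j$ preserves goodness, and all signs are good at level $0$.

Given good signs on the sub-blocks of $J$, multiply them by independent uniform elements of $G_{j-1}$. Fix $\chi,t,h$. Apart from the straddling pairs, each sum defining $N_J(\chi a)$ consists of $2^j$ independent centered variables bounded by $K_{j-1}$. Only $h<L_j$ matters. By Bernstein's inequality, $8L_j$ equally spaced values of $t$ control the supremum up to a factor $2$. There are thus at most $18L_j^2=e^{O(j^2)}$ sums to bound. For a large absolute constant $C_0$, Hoeffding's inequality and the union bound give good signs on $J$.

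A diagonal argument now gives signs that are good on every block. The recursion yields $K_j\le C^{j+1}j!\sqrt{L_j}$. An interval $J$ with $L_j\le|J|<L_{j+1}$ is a disjoint union of at most $2^{i+2}$ blocks of each level $i\le j$. Therefore $N_J(a)\le C^{j+1}j!\sqrt{L_j}\le C_\eta|J|^{1/2+\eta}$. ∎

On $[\frac12,1]$ define
$$u_N(x)=4\varepsilon\sum_{k=1}^N\frac{a_k}{\lambda_k^0}\big[\cos(2\lambda_k^0(1-x))-\cos\lambda_k^0\big],\qquad V_N=\frac{u_N'}2=4\varepsilon\sum_{k=1}^Na_k\sin(2\lambda_k^0(1-x)),$$
and put $u_N=0$ on $[0,\frac12]$. By (10) and summation by parts, $u_N$ converges uniformly to a function $u$, with
$$\|u-u_N\|_\infty\le C_\eta\varepsilon N^{-\frac12+\eta},\qquad\|u_N'\|_\infty\le C_\eta\varepsilon N^{\frac12+\eta}.$$
Taking $N\approx|x-x'|^{-1}$ to estimate $u(x)-u(x')$ gives
$$\|u\|_{C^\theta}\le C_\theta\,\varepsilon\qquad(0<\theta<\tfrac12).\tag{12}$$

For an interval $I\subset[\frac12,1]$, set
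$$U_I(\lambda)=\int_IV_Ne^{-2i\lambda x}dx,\qquad W_I(\lambda)=\iint_{x,x'\in I,\ x<x'}V_N(x)V_N(x')e^{-2i\lambda(x'-x)}dx\,dx' .$$

**Lemma 3.** *For all real $\lambda$ and all $N$, $|U_I(\lambda)|\le C\varepsilon|I|^{2/5}$. If $\lambda_N^0\ge2|\lambda|+2$, then also $|W_I(\lambda)|\le C\varepsilon^2|I|^{4/5}$.*

*Proof.* Take $\eta=1/20$.

*Step 1: the first integral.* For an interval $J\subset\{1,\dots,N\}$, let
$$U^J(\lambda)=2i\varepsilon\int_I\sum_{k\in J}a_ke^{2i\lambda_k^0(x-1)}e^{-2i\lambda x}dx .$$
For the full interval $J$, we have $U_I(\lambda)=U^J(\lambda)+\overline{U^J(-\lambda)}$.

Suppose that all $\lambda_k^0$, $k\in J$, lie on one side of $\lambda$, at distance at least $\ell\ge0$. Integrate each term and sum by parts from the nearest index, treating a term at distance below $1$ separately. By (10),
$$|U^J(\lambda)|\le C\varepsilon\min\big\{(1+\ell)^{-\frac12+\eta},\ |J|^{\frac12+\eta}(1+\ell)^{-1}\big\}.\tag{13}$$
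Apply (10) directly to the frequencies within $1/|I|$ of $\pm\lambda$, and (13) to the others. This gives
$$|U_I(\lambda)|+|U_I'(\lambda)|\le C\varepsilon|I|^{\frac12-\eta}.\tag{14}$$
The bound on the derivative is Bernstein's inequality, since $U_I$ has exponential type at most $2$.

*Step 2: averages of $|U_I|^2$.* Let $\Omega\subset[0,\lambda_N^0]$ be an interval. Put $L=1+|\Omega|$ and $J=\{k:\lambda_k^0\in\Omega\}$. Using (13) with $\ell={\rm dist}(\lambda,\partial\Omega)$ gives
$$\|1_\Omega U_I-U^J\|_{L^2(\mathbb R)}\le C\varepsilon L^\eta .$$
Write $|\sum_Ja_ke^{2\pi ikx}|^2=\sum_hR_he^{2\pi ihx}$. By Plancherel's theorem,
$$\|U^J\|_{L^2(\mathbb R)}^2=4\pi\varepsilon^2\sum_hR_h\int_Ie^{2\pi ihx}dx .$$
By (11), $R_0=36|\Omega|/\pi+O(1)$ and $|R_h|\le C|h|L^{1/2+\eta}$ for $h\ne0$. By (10) and Parseval's identity, $\sum|R_h|^2\le CL^{2+2\eta}$. Splitting at $|h|=L^{1/3}$ gives $\sum_{h\ne0}|R_h/h|\le CL^{5/6+\eta}$. Hence
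$$\Big|\int_\Omega\big(|U_I|^2-144\varepsilon^2|I|\big)d\lambda\Big|\le C\varepsilon^2(1+|\Omega|)^{9/10}.\tag{15}$$
Since $|U_I|^2$ is even, (15) holds for all intervals $\Omega\subset[-\lambda_N^0,\lambda_N^0]$.

*Step 3: the second integral.* The function $|U_I|^2$ is the Fourier transform of the autocorrelation of $1_IV_N$, and $W_I$ is the transform of its restriction to a half-line. Thus $\operatorname{Re}W_I=\frac12|U_I|^2$ and
$$|\operatorname{Im}W_I(\lambda)|=\frac1{2\pi}\Big|\,{\rm p.v.}\!\int\frac{|U_I(s)|^2}{\lambda-s}\,ds\Big| .$$
By (14) and evenness, the region $|s-\lambda|>\lambda_N^0/2$ contributes $O(\varepsilon^2|I|^{9/10})$. The remaining region is symmetric about $\lambda$, so we may subtract $144\varepsilon^2|I|$ from the numerator there. By (14), its part with $|s-\lambda|\le|I|^{-10}$ contributes $O(\varepsilon^2|I|^{9/10}\log(1/|I|))$. By (15) and integration by parts, the rest contributes $O(\varepsilon^2|I|)$. ∎

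By (13), $U_I(\lambda)$ converges as $N\to\infty$. Denote the limit by $U_I^\infty(\lambda)$.

**Lemma 4.** *Let $S=e^u$ on $[\frac12,1]$, with $\varepsilon$ small. Uniformly in $\lambda\in\mathbb R$ and $x\in[\frac12,1]$,*
$$Z(x)=Z(\tfrac12)-U^\infty_{[1/2,x]}(\lambda)\,\overline{Z(\tfrac12)}+O\big(\varepsilon^2|Z(\tfrac12)|\big).$$

*Proof.* Fix $\lambda$ and a large $N$. Let $T_I$ be the real-linear propagator of (4) across $I$ for $V=V_N$, and let $Q_IZ=Z-U_I\bar Z+W_IZ$. If $I_1,I_2$ are the left and right halves of $I$, then
$$U_I=U_{I_1}+U_{I_2},\qquad W_I=W_{I_1}+W_{I_2}+U_{I_2}\overline{U_{I_1}} .$$
Lemma 3 therefore gives $\|Q_{I_2}Q_{I_1}-Q_I\|\le C_1\varepsilon^3|I|^{6/5}$. So $e(h)=\sup_{|I|=h}\|T_I-Q_I\|$ satisfies
$$e(h)\le\big(2+C\varepsilon+e(h/2)\big)e(h/2)+C_1\varepsilon^3h^{6/5}.$$
Since $V_N$ is smooth, $e(h)=O_N(h^3)$. Thus $e(h)\le20C_1\varepsilon^3h^{6/5}$ for all small $h$. For $\varepsilon$ below an absolute constant this bound passes from $h/2$ to $h$, because $2.1\cdot2^{-6/5}\cdot20+1<20$. It therefore holds for all $h\le\frac12$.

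Finally let $N\to\infty$. The solutions of $DY=i\lambda Y$ converge, because $u_N\to u$ uniformly. ∎

**Lemma 5.** *For $0<\theta<\frac12$ and $\delta>0$, there is a profile $S=\max\{1,(4x)^{-\tau}\}\tilde S$ satisfying (8), where $\tilde S$ is positive on $[0,1]$, Hölder continuous of every order below $\frac12$, and $\|\tilde S-1\|_{C^\theta}<\delta$. Moreover, with $\Lambda(\lambda)=(1+|\lambda|)^{\tau/2}$,*
$$\Lambda\big(\|\Phi_\lambda\|+|\Phi_\lambda(1)|\big)+\Lambda^{-1}\big(\|\Theta_\lambda\|+|\Theta_\lambda(1)|\big)\le C\qquad(\lambda\in\mathbb R).\tag{16}$$

*Proof.* Take $\tilde S=e^{u+t\psi}$, where the real function $\psi\in C_c^\infty(\frac14,\frac12)$ and $t\in[0,1]$ are chosen last.

*Bounds.* By continuity and symmetry it suffices to treat $\lambda\ge1$. If $\tau=0$, then $Z$ is constant on $(0,\frac14]$. If $\tau=\frac12$, the functions $\zeta$ of $\Phi_\lambda$ and $i\Theta_\lambda$ on that interval are fixed positive multiples of
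$$\lambda^{-1/4}\sqrt{\lambda x}\,\big(J_{-1/4}+iJ_{3/4}\big)(\lambda x),\qquad \lambda^{1/4}\sqrt{\lambda x}\,\big({-J_{1/4}}+iJ_{-3/4}\big)(\lambda x).$$
Standard Bessel estimates bound these by $C\lambda^{-1/4}$ and $C\lambda^{1/4}(1+(\lambda x)^{-1/4})$. On $[\frac14,1]$, $|Z|$ changes by a bounded factor, by (4) and Lemma 4. This proves (16).

*High frequencies.* For $\Phi_\lambda$, the Bessel asymptotics give $\arg Z(\frac14)\to-\tau\pi/4$ as $\lambda\to\infty$. One integration by parts in (4) gives the same limit for $\arg Z(\frac12)$, uniformly in $t$. With $U=U^\infty_{[1/2,1]}$, Lemma 4 yields
$$\vartheta(\lambda)\equiv\lambda-\tfrac{\tau\pi}4-\operatorname{Im}\big(e^{i\tau\pi/2}U(\lambda)\big)+O(\varepsilon^2)+o(1)\pmod{2\pi}.$$
Every large $\lambda\in\{\lambda_k\}$ thus lies within $O(\varepsilon)$ of some $\lambda_n^0$. By (14), replacing $U(\lambda)$ by $U(\lambda_n^0)$ costs $O(\varepsilon^2)$. Since $e^{i\tau\pi/2}=-e^{2i\lambda_n^0}$,
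$$\begin{aligned}-\operatorname{Im}\big(e^{i\tau\pi/2}U(\lambda_n^0)\big)&=\lim_N\int_{1/2}^1V_N\sin(2\lambda_n^0(1-x))\,dx\\&=\varepsilon a_n+\varepsilon\sin\tfrac{\tau\pi}2\sum_k\frac{(-1)^{k+n}a_k}{\lambda_k^0+\lambda_n^0}.\end{aligned}$$
The last series tends to zero as $n\to\infty$, by (10) and summation by parts. Therefore
$$\lambda=\lambda_n^0-\varepsilon a_n+O(\varepsilon^2)+o(1),$$
where the constant in $O(\varepsilon^2)$ is absolute. Fix $\varepsilon$ small in terms of $r,\theta,\delta$. By (9) and $r>1$, there is $R$, independent of $t$, such that $|\lambda_k-r\lambda_n|\ge\varepsilon/2$ whenever $\max(\lambda_k,\lambda_n)\ge R$.

*Low frequencies.* At $t=0$, only finitely many pairs satisfy $\lambda_k=r\lambda_n$. Let $\zeta_k$ represent $Y_k$. Differentiating the Rayleigh quotient $\int S|w'|^2/\int S|w|^2$ gives
$$\frac{d}{dt}\Big|_{t=0}\log\lambda_k=\int\psi\operatorname{Re}(\zeta_k^2)\,dx .$$
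On $(\frac14,\frac12)$, $\operatorname{Re}(\zeta_k^2)$ is a nonzero sinusoid of frequency $2\lambda_k$. Any $\psi$ outside finitely many hyperplanes therefore separates all these pairs to first order. For small $t>0$, (8) follows, and (12) gives the assertions about $\tilde S$. ∎

## III. Exponential Stability with One Controller or None

**Lemma 6.** *If $i\omega z-\kappa z''=F$ and $z(-l_1)=0$, with $\omega$ real, then*
$$(1+|\omega|)^{1/4}|z(0)|+(1+|\omega|)^{-1/4}|z'(0)|\le C(\|z'\|+\|F\|).$$

*Proof.* For $|\omega|\le1$, use Poincaré's inequality and the equation. For $|\omega|\ge1$, put $b=\|z'\|+\|F\|$ and $m=|\omega|^{1/2}\|z\|+b$. Then
$$|z(0)|^2\le2\|z\|\|z'\|\le2|\omega|^{-1/2}mb,\qquad|z'(0)|^2\le C\|z'\|(\|z'\|+\|z''\|)\le C|\omega|^{1/2}mb .$$
Multiplying the equation by $\bar z$, integrating and taking imaginary parts gives
$$|\omega|\|z\|^2\le\kappa|z'(0)||z(0)|+\|F\|\|z\|\le Cmb .$$
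Hence $m\le Cb$, and the claim follows. ∎

**Theorem 7.** *Let the positive constants in (1) be arbitrary, and let $0<\theta<\frac12$ and $\delta>0$.*

*(i) For the profile of Lemma 5 with $\tau=0$, which satisfies $\|S-1\|_{C^\theta}<\delta$, every strictly passive single controller, at either port, makes (1) exponentially stable.*

*(ii) For the profile of Lemma 5 with $\tau=\frac12$, which satisfies $S(x)\asymp x^{-1/2}$, the open loop is exponentially stable.*

*Proof.* Suppose that (7) fails. Then $(i\omega-\mathcal A)X\to0$ along a sequence with $\|X\|=1$, whose index we omit. By (6), $\|z'\|\to0$, and in case (i) also $\vec q\to0$ and $y\to0$. In both cases,
$$f^j(1)\to0,\qquad\|Y^1\|^2+\|Y^2\|^2\to1 .$$
Lemma 6 gives
$$(1+|\omega|)^{1/4}z(0)\to0,\qquad(1+|\omega|)^{-1/4}z'(0)\to0.\tag{17}$$

Let $\Lambda_j=\Lambda(\omega/c_j)$. We have $(i\omega/c_j-D)Y^j\to0$. Apply variation of constants in the basis $\Lambda_j\Phi_{\omega/c_j}$, $\Lambda_j^{-1}\Theta_{\omega/c_j}$. By (16) and the Cauchy–Schwarz inequality, both coefficients vary by $o(1)$ on $[0,1]$. At $x=0$ they equal $\xi_j:=f^j(0)/\Lambda_j$ and $\Lambda_jm_jz(0)$, and the latter tends to zero by (17). Thus
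$$Y^j=\xi_j\Lambda_j\Phi_{\omega/c_j}+o(1),\tag{18}$$
both in norm and at $x=1$.

The Wronskian and (16) show that $\Lambda\|\Phi_\lambda\|$ and $\Lambda|\Phi_\lambda(1)|$ are also bounded below. Along a subsequence, therefore, $(\xi_1,\xi_2)\to(\xi_1^*,\xi_2^*)\ne(0,0)$. By (5), $\vartheta'$ is bounded below as well.

If $\xi_j^*\ne0$, then $f^j(1)\to0$ forces $\cos\vartheta(\omega/c_j)\to0$. The distance from $|\omega|$ to $\{c_j\lambda_k\}$ then tends to zero. By (8), this cannot happen for both $j$. So exactly one $\xi_j^*$ is nonzero.

In case (i), (18) shows that $w^j(1)$ stays away from zero for this $j$ and tends to zero for the other. Since $\phi_{j,i}\ne0$, this contradicts $y\to0$.

In case (ii), $|\kappa z'(0)|=|\sum_jc_jm_j\xi_j\Lambda_j|\ge c(1+|\omega|)^{1/4}$ eventually, for some $c>0$. This contradicts (17). ∎

*Remark 1.* The profiles do not depend on $\kappa$, $l_1$ or the controller. The proof of (i) also applies without the rod, with $w^j(0)=0$. With this thickness, the clamped beam of [2] is therefore exponentially stabilized by voltage alone, whatever its material constants.

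## IV. Lack of Exponential Stability for Smoother or Thinner Profiles

**Lemma 8.** *For every profile and every $R\ge1$, $\ \sum_{\lambda_k\le R}\nu_k\le4R^2\int_0^{1/R}S\,dx$.*

*Proof.* Let $G=((1-Rx)_+,0)$. By (3), $\sqrt{\nu_k}\le|\langle DG,Y_k\rangle|+\lambda_k|\langle G,Y_k\rangle|$. Both $\|DG\|^2$ and $R^2\|G\|^2$ are at most $R^2\int_0^{1/R}S$. Apply Bessel's inequality. ∎

**Lemma 9.** *Suppose that $\log S$ has modulus of continuity $o(\sqrt h)$ on each interval $[x_0,1]$, $x_0>0$. Then*
$$\frac1R\int_0^R|\vartheta'(\lambda)-1|\,d\lambda\to0\qquad(R\to\infty).$$

*Proof.* Fix $x_0$. Solve $DY=sY$ on $[x_0,1]$ with $\sqrt S\,w=f/\sqrt S=1$ at $x_0$, and define the entire function
$$B(s)=\tfrac12e^{-s(1-x_0)}\big(\sqrt S\,w+f/\sqrt S\big)(1).$$
For $\operatorname{Re}s\ge0$,
$$(\operatorname{Re}w\bar f)'=\operatorname{Re}s\,\big(S|w|^2+|f|^2/S\big)\ge2\operatorname{Re}s\,\operatorname{Re}w\bar f .$$
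It follows that $|B(s)|\ge1$. So $\log|B|$ is nonnegative and harmonic in the right half-plane, and it dominates the Poisson integral of its boundary values. In particular,
$$\frac1{2\pi R}\int_0^R\log|B(i\lambda)|\,d\lambda\le\log B(R).\tag{19}$$

For $s=R$, the functions $w$ and $f$ are positive. Put $\varrho=\log(f/(Sw))$. Then
$$\varrho(x_0)=0,\qquad(\varrho+\log S)'=-2R\sinh\varrho,\qquad(\log wf)'=2R\cosh\varrho .$$
Let $m$ be the modulus of continuity of $\log S$ on $[x_0,1]$ at $h=1/R$. If $\varrho(x')=m$ and $\varrho>m$ on $(x',x]$, then
$$\varrho(x)\le m+m\big(1+R(x-x')\big)-2Rm(x-x')\le2m .$$
The same argument applies to $-\varrho$, so $|\varrho|\le2m$. Consequently,
$$\log B(R)=R\int_{x_0}^1(\cosh\varrho-1)\,dx+\log\cosh\tfrac{\varrho(1)}2=O(Rm^2)\to0.\tag{20}$$

For real $\lambda$, the map $\zeta(x_0)\mapsto\zeta(1)$ has determinant one. It has the form $\zeta\mapsto B_1\zeta+B_2\bar\zeta$ with $|B_1|=|B(i\lambda)|$. Its norm is therefore $|B|+(|B|^2-1)^{1/2}$. By (19) and (20), the mean over $\lambda\in[0,R]$ of $(1-|\zeta(x_0)|^2/|\zeta(1)|^2)_+$ tends to zero.

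Integrate in $x_0$, using dominated convergence. By (5), the mean of $(1-\vartheta')_+$ tends to zero. By Weyl's law, so does the mean of $1-\vartheta'$. The claim follows. ∎

**Theorem 10.** *Let $r$ be irrational.*

*(i) Under the hypothesis of Lemma 9, the open loop is not exponentially stable, whatever the behavior of the profile at the joint.*

*(ii) If $\log S$ has modulus of continuity $o(\sqrt h)$ on $[0,1]$, no strictly passive single controller makes (1) exponentially stable. This applies to every positive $S\in C^\theta[0,1]$ with $\theta>\frac12$.*

*Proof.* Fix $0<\delta<1/(3c_2)$. The linear flow with velocity $(1/c_1,1/c_2)$ on $(\mathbb R/\pi\mathbb Z)^2$ is minimal. So there is $T$ such that every orbit segment of duration $T$ contains a point with both coordinates within $\delta$ of $\pi/2$.

Let $R$ be a large multiple of $T+2$, and cut $[R,2R]$ into intervals of length $T+2$. By Lemma 9, on all but $o(R)$ of them both functions $\vartheta(\omega/c_j)-\omega/c_j$ have oscillation below $\delta$. Each such interval contains a point $\omega$, at distance at least $1$ from its ends, where both $\vartheta(\omega/c_j)$ are within $2\delta$ of $\pi/2+\pi\mathbb Z$. By the intermediate value theorem, there are $k,n$ with
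$$|c_1\lambda_k-\omega|\le3c_2\delta,\qquad|c_2\lambda_n-\omega|\le3c_2\delta .$$
Let $Y^1=\xi_1Y_k$ and $Y^2=\xi_2Y_n$, where $|\xi_1|^2+|\xi_2|^2=1$. Denote the force at the joint by $F_0=\sum_jc_jm_jf^j(0)$.

(i) Choose $(\xi_1,\xi_2)$ so that $F_0=0$. Then $X=(0,Y^1,Y^2)\in{\rm Dom}(\mathcal A)$ and $\|(i\omega-\mathcal A)X\|\le3c_2\delta$. Since $\delta$ is arbitrary, (7) fails.

(ii) Choose $(\xi_1,\xi_2)$ so that $y=0$, and put $\vec q=0$. Since $S$ is bounded, Lemma 8 gives $\sum_{c_1\lambda_k\le2R}\nu_k\le CR$. Hence the interval can be selected so that $\nu_k,\nu_n\le C_\delta$, independently of $R$. Thus $|F_0|\le C_\delta$.

To restore the conditions at the joint, let $\sigma^2=i\omega/\kappa$ and
$$z(x)=z_0\frac{\sinh\sigma(x+l_1)}{\sinh\sigma l_1},\qquad z_0=\frac{F_0}{\kappa\sigma\coth\sigma l_1},\qquad|z_0|\le C_\delta\,\omega^{-1/2}.$$
For a fixed $K\ge1$, add $m_jz_0(1-\omega x/K)_+\Theta_{\omega/c_j}$ to $Y^j$. For large $R$ this changes neither $f^j(0)$ nor the values at $x=1$. The resulting state $X$ lies in ${\rm Dom}(\mathcal A)$.

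In the variable $\omega x\in[0,K]$, the equation for $\Theta_{\omega/c_j}$ converges to one with constant coefficients as $R\to\infty$. So $|\Theta_{\omega/c_j}|\le C$ on $[0,K/\omega]$ for large $R$, with $C$ independent of $K$. It follows that $\|X\|\to1$ and
$$\|(i\omega-\mathcal A)X\|\le3c_2\delta+C|z_0|(\omega/K)^{1/2}\le3c_2\delta+C_\delta K^{-1/2}.$$
Choosing $\delta$, then $K$, then $R$ shows that (7) fails. ∎

*Remark 2.* The obstruction in (ii) applies to every control law acting at one port. Let $\tilde X$ be the state just constructed, normalized, and let $\delta'=\|(i\omega-\mathcal A)\tilde X\|$. For a classical solution $X(t)$ of (1) with $g_{3-i}=0$ and arbitrary $g_i$, put
$$b(t)=\int z\tilde z\,dx+\sum_j\int\big(Sw^j\tilde w^j-S^{-1}f^j\tilde f^j\big)dx .$$
When $b$ is differentiated, the boundary terms at the joint cancel, and those at $x=1$ vanish because $\tilde y=\tilde f^j(1)=0$. Hence $|b'-i\omega b|\le\delta'\|X(t)\|$. Every decaying solution then satisfies $|b(0)|\le\delta'\int_0^\infty\|X(t)\|dt$. The functional $X(0)\mapsto b(0)$ has norm one and $\delta'$ is arbitrarily small, so no uniform exponential bound is possible.

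**Theorem 11.** *For any $r$ and any profile, exponential stability of the open loop implies $\int_0^xS\ge c\sqrt x$ for some $c>0$ and all small $x$. In particular, $S\notin L^2(0,1)$.*

*Proof.* Let $\omega=c_1\lambda_k$, and solve $(i\omega-\mathcal A)X=(0,Y_k,0)$. By (7) and (6), $\|X\|$ and $\|z'\|$ are bounded uniformly in $k$. Lemma 6 gives $|z(0)|\le C\lambda_k^{-1/4}$. By (3),
$$1=\langle(i\omega-c_1D)Y^1,Y_k\rangle=c_1m_1z(0)\sqrt{\nu_k},$$
so $\nu_k\ge c\sqrt{\lambda_k}$. Weyl's law and Lemma 8 now give $cR^{3/2}\le4R^2\int_0^{1/R}S$ for large $R$. If $S$ were in $L^2$, the Cauchy–Schwarz inequality would give $\int_0^xS=o(\sqrt x)$. ∎

The profile of Theorem 7(ii) attains this order and belongs to $L^s$ for every $s<2$.

## V. Conclusion & Future Work

For irrational $r$, the two controllers of [1] cannot be reduced to one for any positive thickness of Hölder order above $1/2$. At every order below $1/2$, an arbitrarily small change of thickness makes one controller enough. Adding a flare of the optimal order $x^{-1/2}$ lets the rod alone stabilize the system.

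The endpoint $S\in C^{1/2}$ remains open. The profiles are tuned to $r$, and neither robustness in $r$ nor an explicit decay rate is claimed. Roughness at every scale and an unbounded flare are idealizations within the one-dimensional model, so it would also be useful to estimate the frequency range that a truncated profile damps uniformly.
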